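# MAXIMUM LIKELIHOOD IDENTIFICATION OF LARGE SCALE PHRASE STRUCTURE FOR UNAMBIGUOUS IRREDUCIBLE BRANCHING GRAMMARS

Claude

*Autonomous unpublished manuscript*

*Abstract: We carry the Gibbsian model of language acquisition from regular grammars to irreducible branching grammars, context-free or multiple context-free, for which the syntactic tree is hidden from the learner. The prosody is a known Hölder potential. A learner hears one sentence, conditioned to be long, and chooses by maximum likelihood among finitely many unambiguous grammars of this kind, including the true one. We prove that with probability tending to one he recovers every constituent, up to a vanishing fraction of the sentence, although he may choose the wrong language. The reason is a rigidity theorem: two such grammars with the same pressure give nearly the same tree to all their long common sentences, outside a set of negligible relative weight. For ambiguous irreducible branching grammars we prove a weaker statement, which justifies the substitution test for long clauses.*

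*key words: grammar identification, Gibbs states, maximum likelihood, phrase structure, rigidity.*

# 1. INTRODUCTION

A child hears strings and acquires trees. This paper asks how much of the trees is forced by the strings. As a statistical question it reads as follows. A long sentence is drawn from the Gibbs measure of an unknown grammar. Does a grammar of maximum likelihood parse it as the speaker does?

This section explains the linguistic problem. The model and the precise statements are in Section 2, which can be read independently.

Gold 1967 showed that positive evidence, presented in an arbitrary order, does not suffice to identify rich classes of languages. Probabilistic sampling removes this obstacle (Horning 1969). Collet, Galves and Lopes 1995 proposed a canonical way to sample: the prosody is a potential, and the speaker uses the Gibbs state of this potential on his language. For incidence matrices they proved that maximum likelihood finds the grammar, because the pressure is strictly increasing in the matrix. They also pointed out that regular grammars are inadequate for natural languages.

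We therefore work with context-free grammars, and with the multiple context-free grammars of Seki, Matsumura, Fujii and Kasami 1991, which also allow crossing dependencies. Two difficulties appear. First, the pressure is no longer strictly increasing, and a long sentence need not reveal the language. Second, even the language does not determine the grammar. Two grammars may produce the same strings with different trees. This is the distinction between *weak* and *strong generative capacity* (Chomsky 1965), and it is the tree that the child needs in order to understand a sentence.

The positive results we know recover trees exactly, under special conditions on the grammars. Clark 2013 constructs canonical grammars for a class of substitutable languages. Clark and Fijalkow 2020 treat probabilistic grammars in which each category has a word of its own, with further restrictions on ambiguity. Clark 2021 treats some multiple context-free grammars.

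We ask instead for approximate recovery, and need no condition of this type. We assume *irreducibility*, as Collet, Galves and Lopes do, and *branching*, which means that some rule has two categories on its right side. For unambiguous grammars with these two properties, we show that the difference between weak and strong generative capacity disappears at large scale on typical sentences. Equality of the languages is not even needed: equality of the pressures is enough. For this reason a single long sentence gives the learner its large scale structure.

The mechanism is a counting argument. Sentences of length at most $n$ with one marked position have total weight of order $\sqrt n$. The contexts in which a clause can be embedded already have weight of the same order. This leaves no room for a second system of clauses transverse to the first.

For potentials of finite range and context-free grammars, this square root law is contained in the Drmota–Lalley–Woods theorem (see Flajolet and Sedgewick 2009). We obtain it for Hölder potentials from tree-graph inequalities in the style of Aizenman and Newman 1984. Our packing lemma is a relative of the Kraft–McMillan inequality. Counting contexts by filling them with a fixed short sentence is a device also used, for parsing, in Inaba 2026.

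# 2. DEFINITIONS AND RESULTS

Let $\Lambda$ be a finite lexicon, whose elements we call letters. A **grammar** has finitely many categories and rules. Each category $A$ has a dimension $d(A)\ge1$, and there is an initial category $S$ with $d(S)=1$. A rule $A\to B_1\cdots B_k$, with $k\ge0$, comes with $d(A)$ strings made of letters and of variables $x_{ij}$, where $i\le k$ and $j\le d(B_i)$. Each variable occurs exactly once. We require that a rule with $k\le1$ contain at least one letter.

Trees are built from rules in the usual way, and each letter of a rule is a leaf attached to the corresponding node. A tree with root $A$ yields $d(A)$ strings, obtained by replacing $x_{ij}$ with the $j$-th string of the $i$-th subtree. When all dimensions are 1, these are the context-free grammars without empty or unit rules. The reader may keep this case in mind.

The language $L(G)$ consists of the yields of trees with root $S$, called sentences. The grammar is

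- **irreducible** if, for all categories $A$ and $B$, some tree with root $A$ has a node labelled $B$;
- **branching** if some rule has $k\ge2$;
- **unambiguous** if every sentence has only one tree with root $S$.

We denote by $\mathcal G$ the class of irreducible branching grammars.

Rules may carry positive weights. The weight of a tree is the product of the weights of its rules, and $f_G(w)$ is the total weight of the trees of the sentence $w$. *Whenever we call a grammar unambiguous, all weights are 1*, so that $f_G$ is the indicator of $L(G)$.

Fix a Hölder continuous potential $\phi$ on $\Lambda^{\mathbb N}$ and a reference sequence $\underline x$. With $\sigma$ the shift, put

$$\Phi(w)=\sum_{j=0}^{|w|-1}\phi(\sigma^j(w\underline x)),\qquad P(\phi,G)=\limsup_{n\to\infty}\frac1n\log\sum_{|w|=n}f_G(w)e^{\Phi(w)} .$$

The pressure is finite for $G\in\mathcal G$, since the language is infinite and a tree with $n$ leaves has at most $3n$ nodes. The **Gibbs measure** on $L(G)$ is

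$$\mu_\phi^G(w)=Z_G^{-1}\,f_G(w)\,e^{\Phi(w)-P(\phi,G)|w|} ,$$

where $Z_G$ is the normalizing sum. Our first statement says that this measure exists.

**Proposition A.** *For any Hölder potential $\phi$ and any $G\in\mathcal G$, the sum $Z_G$ is finite, and $\sqrt n\,\mu_\phi^G(|w|\ge n)$ stays between two positive constants.*

A **constituent** of a tree is the set of positions of the leaves below one of its nodes. Single positions count as constituents. A **clause** is the constituent of a node labelled $S$, and is always an interval.

Let $G$ and $G'$ be unambiguous and $w\in L(G)\cap L(G')$. We denote by $\Delta_{G,G'}(w)$ the least $\ell$ such that every constituent of either tree of $w$ differs from some constituent of the other in at most $\ell$ positions.

Given a finite family $\mathcal F$ of grammars and a sentence $w$, the **Maximum Likelihood set** $\mathcal M_\phi(w)$ consists of the $G'\in\mathcal F$ which maximize $\mu_\phi^{G'}(w)$. The learner chooses any of them and parses $w$ with it.

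**Theorem B.** *Let $\mathcal F\subset\mathcal G$ be a finite family of unambiguous grammars and let $G\in\mathcal F$. For any Hölder potential $\phi$ and any $\epsilon>0$,*

$$\lim_{n\to\infty}\mu_\phi^G\Big(\Delta_{G,G'}(w)\le\epsilon|w|\ \text{ for all }G'\in\mathcal M_\phi(w)\ \Big|\ |w|\ge n\Big)=1 .$$

Behind this is a rigidity property which involves no learner. For $w\in L(G)\cap L(G')$, say that a $G'$-clause $I$ is *$r$-unmatched* if there is no $G$-clause $J\supset I$ with $|J\setminus I|\le r$. Let $N_r(w)$ be the sum of the lengths of the $r$-unmatched clauses.

**Theorem C.** *Let $G,G'\in\mathcal G$ be unambiguous, and let $\phi$ be a Hölder potential with $P(\phi,G)=P(\phi,G')$. Then*

$$\lim_{r\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_{w\in L(G)\cap L(G'),\ |w|\le n}\mu_\phi^G(w)\,N_r(w)=0 , \tag{1}$$

*and for any $\epsilon>0$*

$$\lim_{n\to\infty}\mu_\phi^G\Big(w\in L(G')\ \text{ and }\ \Delta_{G,G'}(w)>\epsilon|w|\ \Big|\ |w|\ge n\Big)=0 . \tag{2}$$

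If all the clauses of all the sentences of one grammar are counted, the sum in (1) is of order $n$. So (1) says that a typical long clause is matched up to a *bounded* number of letters, while (2) controls *every* constituent. In particular, two unambiguous grammars of $\mathcal G$ with the same language agree in both senses, whatever the prosody.

We now allow ambiguity and weights. Let $\pi^G(w,I)$ be the probability that the interval $I$ is a clause, when a tree of $w$ is drawn in proportion to its weight. If $w=uzv$ and $z$ occupies $I$, define the **substitution score**

$$\bar\pi(w,I)=\frac{f_G(z)}{f_G(w)}\ \inf_{x\in L(G)}\frac{f_G(uxv)}{f_G(x)} .$$

It depends only on the weights of strings. For an unambiguous grammar it equals 1 if $z$ is a sentence which can be replaced in $w$ by any other sentence, and 0 otherwise. This is a form of the substitution test of Harris 1946. Related infima of likelihood ratios are used by Clark and Fijalkow 2020.

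**Theorem D.** *Let $G\in\mathcal G$ be weighted and possibly ambiguous, and let $\phi$ be Hölder. Any grammar $G'$ with $f_{G'}=f_G$ satisfies $\pi^{G'}\le\bar\pi$. Conversely,*

$$\lim_{r\to\infty}\ \sup_{n\ge1}\ \frac1n\sum_{|w|\le n}\mu_\phi^G(w)\sum_I|I|\,\Big(\bar\pi(w,I)-\sum_{J\supset I,\ |J\setminus I|\le r}\pi^G(w,J)\Big)_+=0 .$$

Thus, on average, the long clauses proposed by the test or by any equivalent grammar are accounted for by clauses of $G$ at bounded distance.

The last statement marks the limits of these results.

**Proposition E.** *Take $\phi=0$.*

*(a) In Theorem B, the learner may choose a strictly smaller language with probability tending to $1/2$.*

*(b) Two unambiguous grammars of $\mathcal G$ with the same language may give different constituents to all but one sentence of each length, and may have $\Delta_{G,G'}(w)\ge|w|/2-1$ for infinitely many $w$.*

*(c) Two irreducible unambiguous grammars with the same language, which are not branching, may have $\Delta_{G,G'}(w)\ge\lfloor|w|/2\rfloor-1$ for every sentence.*

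By (a), the language can change during acquisition however long the sentence is. By Theorem B, the learner still analyses what he heard as the speaker does, at large scale.

We obtain no rate of convergence, and we condition on $|w|\ge n$ rather than on $|w|=n$. We do not prove an analogue of Theorem B for ambiguous grammars.

# 3. PROOF OF PROPOSITION A

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ depending only on the grammars, the potential and objects already fixed. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Let $W(w)=e^{\Phi(w)-P(\phi,G)|w|}$. Since the variations of $\phi$ are summable,

$$W(uv)\asymp W(u)W(v) . \tag{3}$$

We also use trees with one *hole*, that is, one unexpanded node. Their yields contain the variables of the hole. For a tree $\tau$ with $|\tau|$ letters and at most one hole, let $\omega_s(\tau)$ be its weight multiplied by $s^{|\tau|}\prod W(u)$, where $u$ runs over the maximal strings of letters in its yield.

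The number of these strings is bounded. So by (3), when a tree is assembled from a bounded number of such pieces and of single rules, $\omega_s$ is multiplicative up to constants, uniformly in $s\in[1/2,1]$.

Let $F(s)$ be the sum of $\omega_s$ over the trees with root $S$, and $\chi(s)=sF'(s)$. By the definition of the pressure, $F$ has radius of convergence 1. Let $C(s)$ be the sum over the trees with root $S$ and one hole $S$, the trivial one included. By irreducibility we can attach fixed trees above the root and inside the hole. Hence changing the categories of the root or of the hole changes these sums by bounded factors only.

**Lemma 1.** *We have $F(1)<\infty$, and $\chi(s)\asymp C(s)\asymp(1-s)^{-1/2}$ on $[1/2,1)$.*

**Proof.** Since $G$ is branching and irreducible, there is a tree $\tau_0$ with root $S$ and two holes $S$. Filling them gives $F(s)\gtrsim F(s)^2$. As $F(s)$ is finite for $s<1$, it is bounded, and $F(1)<\infty$.

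The function $\chi$ counts trees with a marked leaf. Cutting at the parent of this leaf gives a tree with a hole, a rule, and boundedly many complete trees. So $\chi\lesssim C$. Filling a hole with a fixed marked tree gives $C\lesssim\chi$.

Let $M_k(s)=1+\max_A\sum_\tau\binom{|\tau|}{k}\omega_s(\tau)$, the sum being over trees with root $A$. Let $R$ be the largest number of children of a node. For $k\ge2$, cut a tree with $k$ marked leaves at their lowest common ancestor. This gives

$$M_k(s)\le K\,C(s)\sum_{\substack{k_1+\dots+k_R=k\\ k_i<k}}M_{k_1}(s)\cdots M_{k_R}(s), \tag{4}$$

with $K$ independent of $k$ and $s$.

Suppose that $C(1)<\infty$. Then $m_0=M_0(1)$ and $m_1=M_1(1)$ are finite. By (4), the series $\sum_{k\ge1}M_k(1)t^k$ is majorized by the solution $y(t)$, with $y(0)=0$, of

$$y=m_1t+KC(1)\big[(m_0+y)^R-m_0^R-Rm_0^{R-1}y\big].$$

This solution is analytic near 0 by the implicit function theorem. Hence $F(1+t)\le\sum_{k\ge0}M_k(1)t^k<\infty$ for some $t>0$, which is impossible. So $C(1)=\infty$, and $\chi(s)\to\infty$ as $s\to1$.

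Now $s\chi'(s)$ counts trees with an ordered pair of marked leaves. The case $k=2$ of (4) gives $\chi'\lesssim\chi^3$. Conversely, insert $\tau_0$ into a hole and fill its two holes with marked trees. This operation is one-to-one, because the common ancestor of the two marks locates $\tau_0$. So $\chi'\gtrsim C\chi^2\gtrsim\chi^3$. Thus $-(\chi^{-2})'\asymp1$, and we conclude by integrating from $s$ to 1. ∎

**Lemma 2.** *Suppose $a_\ell\ge0$ and $\sum a_\ell s^\ell\asymp(1-s)^{-1/2}$ on $[1/2,1)$. Then $V(n)=\sum_{\ell\le n}a_\ell$ satisfies $V(n)\lesssim\sqrt n$ for $n\ge1$, and $V(n)\gtrsim\sqrt n$ for large $n$.*

**Proof.** The choice $s=e^{-1/n}$, $n\ge2$, gives the upper bound. It follows that

$$\sum_{\ell>Mn}a_\ell e^{-\ell/n}\lesssim\sqrt n\sum_{j\ge M}e^{-j}\sqrt{j+1}.$$

For a large fixed $M$ this is less than half of the whole series. Hence $V(Mn)\gtrsim\sqrt n$. ∎

We have $Z_G=F(1)<\infty$. Apply Lemma 2 to $\chi$. Then $Z_G\,\mu_\phi^G(|w|\ge n)$ is at most $\sum_{j\ge0}V(2^{j+1}n)/(2^jn)\lesssim n^{-1/2}$. It is at least $(V(Mn)-V(n))/(Mn)$, which is $\gtrsim n^{-1/2}$ for a large fixed $M$. This proves Proposition A.

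# 4. PROOF OF THEOREMS B AND C

Theorem B will follow quickly from Theorem C. To prove the latter we show that the two trees of a common sentence meet near the root, up to a bounded offset (Lemma 4). We then show that they keep meeting on the way down (Lemma 5).

A **context** is a pair of strings $c=(u,v)$. We put $c[z]=uzv$, $|c|=|u|+|v|$ and $W(c)=W(u)W(v)$. Contexts form a cancellative monoid under $(u,v)(u',v')=(uu',v'v)$, with unit 1, and $(cd)[z]=c[d[z]]$. By (3), $W$ is multiplicative up to constants under both operations.

Let $G$ and $G'$ be as in Theorem C, with languages $L$ and $L'$. They define the same function $W$. Let $\mathcal C$ be the monoid of contexts yielded by the $G$-trees with root $S$ and one hole $S$. Define $\mathcal C'$ in the same way for $G'$.

Distinct nodes labelled $S$ have distinct constituents. Unambiguity therefore has the following consequences, for $G$ and likewise for $G'$.

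- Each $c\in\mathcal C$ comes from a single tree with a hole.
- A factorization $w=c[z]$ exhibits a clause if and only if $c\in\mathcal C$ and $z\in L$.
- Two clauses $c[z]$ and $c'[z']$ of one sentence which share a position are nested. If the second is the smaller, then $c'=ce$ and $z=e[z']$ with $e\in\mathcal C$.

For a set $X$ of strings, $X^\bullet$ denotes the set of its *pointed* strings, that is, strings with one marked position, called the point. Contexts act on pointed strings and keep the point. For a set $X$ of contexts or of pointed strings, put

$$W(X)=\sum_{x\in X}W(x),\qquad V_n(X)=\sum_{x\in X,\ |x|\le n}W(x).$$

We call $X$ **thick** if $\limsup V_n(X)/\sqrt n>0$. By Lemmata 1 and 2,

$$V_n(\mathcal C),\ V_n(\mathcal C'),\ V_n(L^\bullet),\ V_n(L'^\bullet)\ \asymp\ \sqrt n , \tag{5}$$

the upper bounds for all $n\ge1$ and the lower bounds for large $n$.

For $y\in L'^\bullet$, let $h(y)$ be the number of $G'$-clauses containing the point. Cutting at one or two of them, we get from (5)

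$$\sum_{|y|\le n}W(y)h(y)\lesssim n,\qquad \sum_{|y|\le n}W(y)h(y)^2\lesssim n^{3/2}. \tag{6}$$

**Lemma 3.** *Let $A$ be a thick set of contexts and $Y$ a set of pointed strings. Suppose that $(c,y)\mapsto c[y]$ maps $A\times Y$ one-to-one into $L^\bullet$, or into $L'^\bullet$. Then $W(Y)$ is bounded by a constant which does not depend on $Y$.*

**Proof.** By (3) and (5), $V_n(A)\,V_m(Y)\lesssim\sqrt{n+m}$. Divide by $\sqrt n$, let $n\to\infty$ along a sequence which shows that $A$ is thick, and then let $m\to\infty$. ∎

For instance, let $E=\{x\in L'^\bullet:h(x)=1\}$. Every element of $L'^\bullet$ is uniquely $c[x]$ with $c\in\mathcal C'$ and $x\in E$. Hence $W(E)<\infty$.

For any context $\beta$, thought of as an offset between the two trees, define

$$\mathrm{Out}_\beta=\mathcal C'\cap\mathcal C\beta,\qquad \mathrm{In}_\beta=\{z\in L':\beta[z]\in L\}.$$

A factorization $c[z]$ with $c\in\mathrm{Out}_\beta$ and $z\in\mathrm{In}_\beta$ is a **$\beta$-clause**. It is a $G'$-clause which becomes a $G$-clause when the surrounding letters $\beta$ are added to it. We call $\beta$ **essential** if both $\mathrm{Out}_\beta$ and $\mathrm{In}_\beta^\bullet$ are thick.

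Let $X_m$ be the set of $y\in(L\cap L')^\bullet$ whose point lies in no $\beta$-clause $c[z]$ with $\beta$ essential and $|c|\le m$. These sets decrease with $m$.

**Lemma 4.** *The numbers $\delta_m=\limsup_n V_n(X_m)/\sqrt n$ tend to 0.*

**Proof.** Suppose not. Then there are $\delta>0$ and $n_j\to\infty$ with $V_{n_j}(X_j)\ge\delta\sqrt{n_j}$. Along a subsequence, the limit

$$\nu(c)=\lim_j\ n_j^{-1/2}\,V_{n_j}\big(X_j\cap c[L'^\bullet]\big)$$

exists for every $c\in\mathcal C'$. The quantity under the limit is $\lesssim W(c)$, uniformly in $j$ and $c$.

*Step 1. Many contexts accept both one fixed string and many long ones.*

Given $\eta>0$, call $c\in\mathcal C'$ *light* if $\nu(c)<\eta W(c)$. Let $Q$ be the set of light contexts which are not of the form $c_1c_2$ with $c_1$ light and $c_2\in\mathcal C'\setminus\{1\}$. Since clauses containing the point are nested, the sets $q[L'^\bullet]$, $q\in Q$, are disjoint. By (5), $W(Q)\le K$ with $K$ independent of $\eta$. By dominated convergence,

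$$\lim_j\ n_j^{-1/2}\,V_{n_j}\Big(X_j\cap\bigcup_{q\in Q}q[L'^\bullet]\Big)=\sum_{q\in Q}\nu(q)\le\eta K .$$

Fix $\eta$ with $\eta K<\delta/2$. For large $j$, the other elements of $X_j$ of length at most $n_j$ have weight at least $\delta\sqrt{n_j}/2$. Each of them is $c[x]$ with $x\in E$ and $c\in\mathcal C'$ not light.

Since $W(E)<\infty$, we keep weight at least $\delta\sqrt{n_j}/4$ when $x$ is restricted to a suitable finite subset of $E$, independent of $j$. Hence there is $x_0\in E$, with underlying string $z_0$, such that

$$A=\{c\in\mathcal C':\ c[z_0]\in L,\ \ \nu(c)\ge\eta W(c)\}$$

is thick.

*Step 2. The offsets have bounded total weight.*

For $z\in L'$, let $D_z$ be the set of all contexts $c$ with $c[z_0]\in L$ and $c[z]\in L$. Let $B_z$ consist of the elements of $D_z$ which are not of the form $e\beta'$ with $e\in\mathcal C\setminus\{1\}$ and $\beta'\in D_z$. By induction on the length, $D_z\subset\mathcal CB_z$.

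The map $(c_1,\beta)\mapsto c_1\beta[x_0]$ from $\mathcal C\times B_z$ to $L^\bullet$ is one-to-one. Indeed, if $c_1\beta=c_2\beta'$, then $\beta[z_0]$ and $\beta'[z_0]$ are nested $G$-clauses of one sentence. So, say, $c_2=c_1e$ and $\beta=e\beta'$ with $e\in\mathcal C$, which forces $e=1$. By Lemma 3, $W(B_z)$ is bounded *uniformly in $z$*.

Along a further subsequence, the limits

$$\lambda(\beta)=\lim_j\ n_j^{-1/2}\,V_{n_j}\big(\{z\in L'^\bullet:\beta\in B_z\}\big)$$

exist for all $\beta$. The uniform bound, (5) and Fatou's lemma give

$$\sum_\beta W(\beta)\lambda(\beta)<\infty. \tag{7}$$

*Step 3. The contradiction.*

Let $c\in A$ and $j\ge|c|$, and let $z\in L'^\bullet$ satisfy $c[z]\in X_j$. Then $c\in D_z$, so $c=c_1\beta$ with $c_1\in\mathcal C$ and $\beta\in B_z$. Thus $c[z]$ is a $\beta$-clause, and by the definition of $X_j$, $\beta$ is not essential. A given $c$ has finitely many factorizations. Letting $j\to\infty$ we get

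$$\eta W(c)\le\nu(c)\lesssim W(c)\sum_{\beta\ \text{not essential},\ c\in\mathrm{Out}_\beta}\lambda(\beta).$$

Summing over $c\in A$ with $|c|\le n$,

$$\eta\,\frac{V_n(A)}{\sqrt n}\lesssim\sum_{\beta\ \text{not essential}}\lambda(\beta)\,\frac{V_n(\mathrm{Out}_\beta)}{\sqrt n}.$$

If $\lambda(\beta)>0$, then $\mathrm{In}_\beta^\bullet$ is thick. As $\beta$ is not essential, $\mathrm{Out}_\beta$ is not thick. So every term on the right tends to 0.

Since $\mathrm{Out}_\beta\subset\mathcal C\beta$, each term is also $\lesssim\lambda(\beta)W(\beta)$. By (7) the whole sum tends to 0. This contradicts the thickness of $A$. ∎

Let $R_\beta=\{e\in\mathcal C':\beta e\in\mathcal C\beta\}$. These are the contexts which lead from one $\beta$-clause to another, in the following sense.

**(i)** If $c\in\mathrm{Out}_\beta$, $e\in R_\beta$ and $x\in\mathrm{In}_\beta$, then $c[e[x]]$ and $(ce)[x]$ are both $\beta$-clauses. Indeed, write $c=c_1\beta$ and $\beta e=e_1\beta$ with $c_1,e_1\in\mathcal C$. Then $ce=c_1e_1\beta$ and $\beta[e[x]]=e_1[\beta[x]]\in L$.

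**(ii)** If $c[e[x]]$ and $(ce)[x]$ are both $\beta$-clauses, then $e\in R_\beta$. Indeed, nesting in $G'$ gives $e\in\mathcal C'$. Write $c=c_1\beta$ and $ce=c_2\beta$. Nesting in $G$ gives $c_2=c_1e_1$ with $e_1\in\mathcal C$, and so $\beta e=e_1\beta$.

Let $T_\beta$ be the set of $x\in\mathrm{In}_\beta^\bullet$ which are not of the form $e[x']$ with $e\in R_\beta\setminus\{1\}$ and $x'\in\mathrm{In}_\beta^\bullet$.

Let $\Pi_\beta$ be the set of pairs $(d_1,d_2)\in\mathcal C'\times\mathcal C'$, with $d_2\ne1$, such that $d_1d_2$ belongs to $R_\beta$ and is not a product of two elements of $R_\beta\setminus\{1\}$.

**Lemma 5.** *If $\beta$ is essential, then*

$$W(T_\beta)<\infty\qquad\text{and}\qquad\sum_{(d_1,d_2)\in\Pi_\beta}W(d_1)W(d_2)<\infty .$$

**Proof.** Let $c\in\mathrm{Out}_\beta$ and $x\in T_\beta$. By (ii), $c[x]$ is the smallest $\beta$-clause of this sentence which contains the point. So $(c,x)\mapsto c[x]$ is one-to-one, and Lemma 3 gives the first claim.

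For the second, consider the map

$$\mathrm{Out}_\beta\times\Pi_\beta\times\mathrm{In}_\beta^\bullet\to\mathcal C'\times L'^\bullet,\qquad(c,d_1,d_2,x)\mapsto(cd_1,\ d_2[x]).$$

An element of the image is a pointed sentence with a distinguished $G'$-clause $I$ containing the point. By (i), $c$ and $cd_1d_2$ are contexts of $\beta$-clauses of this sentence. By (ii), no $\beta$-clause lies strictly between these two. So the first is the smallest $\beta$-clause containing $I$, and the second is the largest one which contains the point and lies strictly inside $I$.

The map is therefore one-to-one, and (5) gives

$$V_n(\mathrm{Out}_\beta)\ \Big(\sum_{\Pi_\beta,\ |d_1d_2|\le m}W(d_1)W(d_2)\Big)\ V_{n'}(\mathrm{In}_\beta^\bullet)\ \lesssim\ \sqrt{n+m}\,\sqrt{n'+m}.$$

Let $n$ and $n'$ diverge along sequences which show the two thickness properties, and then let $m\to\infty$. ∎

**Proof of (1).** Up to the factor $Z_G$, the sum in (1) is the total weight of the pairs $(y,I)$, where $y\in(L\cap L')^\bullet$, $|y|\le n$, and $I$ is an $r$-unmatched clause containing the point. By (6) and the Cauchy–Schwarz inequality, the pairs with $y$ in a given set $Y$ have weight

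$$\lesssim n\,\big(V_n(Y)/\sqrt n\big)^{1/2}. \tag{8}$$

Fix $m$ and take $r>m$. We bound the contribution of $X_m$ by (8).

If $y\notin X_m$, the point lies in a $\beta$-clause $I_0$ which omits at most $m$ letters of $y$, with $\beta$ essential and $|\beta|\le m$. The whole sentence is a $G$-clause, so an $r$-unmatched $I$ cannot contain $I_0$. Hence $I\subset I_0$.

Let $I_1$ be the smallest $\beta$-clause containing $I$, and write it as $c[x]$. It lies in a $G$-clause with at most $m$ more letters. So $|I_1\setminus I|>r-m$. There are two cases.

- Some $\beta$-clause containing the point lies strictly inside $I$. Take the largest. By (i) and (ii), the pair $(y,I)$ is in the image of the map in the proof of Lemma 5, with $|d_1|>r-m$. By (5), such pairs have weight $\lesssim n\sum_{\Pi_\beta,\,|d_1|>r-m}W(d_1)W(d_2)$.
- There is no such clause. By (i), $x\in T_\beta$, and $|x|>r-m$. The set $Y$ of these $y$ has $V_n(Y)\lesssim\sqrt n\sum_{T_\beta,\,|x|>r-m}W(x)$, and we use (8).

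Altogether, the upper limit over $n$ in (1) is at most a constant times

$$\delta_m^{1/2}+\sum_{\beta\ \text{essential},\ |\beta|\le m}\Bigg[\sum_{\Pi_\beta,\ |d_1|>r-m}W(d_1)W(d_2)+\Big(\sum_{T_\beta,\ |x|>r-m}W(x)\Big)^{1/2}\Bigg].$$

The sum over $\beta$ has finitely many terms, and tends to 0 as $r\to\infty$ by Lemma 5. We then let $m\to\infty$ and use Lemma 4. ∎

To pass from typical clauses to all constituents we need one more estimate. The *depth* of a tree with root $S$ and one hole $S$ is the number of nodes labelled $S$ on the path between them, the root excluded. Depth is additive on $\mathcal C'$.

**Lemma 6.** *The contexts of $\mathcal C'$ of depth $t$ have total weight bounded uniformly in $t$.*

**Proof.** Let $a_t(s)=\sum W(c)s^{|c|}$, summed over these contexts, with $t\ge1$ and $s<1$. By (3), $a_{jt}(s)\ge K\,(a_t(s)/K)^j$ for all $j\ge1$, with $K$ independent of $s,t,j$. Since $\sum_ja_{jt}(s)$ is finite by Lemma 1, we have $a_t(s)<K$. Let $s\to1$. ∎

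Call a triple of positions $(i,j,k)$ of $w\in L\cap L'$ *bad* if some $G'$-constituent contains $i$ and $j$ but not $k$, while no $G$-clause does so. Let $b(w)$ be the number of bad triples.

**Lemma 7.** *We have $\sum_{w\in L\cap L',\,|w|\le n}W(w)\,b(w)=o(n^{5/2})$.*

**Proof.** By (5), triples with $i=j$ contribute $\lesssim n^{3/2}$. For the others, work in the $G'$-tree. Let $\alpha$ be the lowest common ancestor of $i,j$, and $\alpha'$ that of $i,j,k$. The node $\alpha'$ lies strictly above $\alpha$.

Cut the tree at $\alpha$ and $\alpha'$. Apart from two rules and boundedly many unmarked trees, we get five pieces:

- a tree with a hole at $\alpha'$;
- a *middle piece*, rooted at a child of $\alpha'$, with a hole at $\alpha$;
- three trees marked by $i$, $j$ and $k$, possibly reduced to a leaf.

By Lemmata 1 and 2, each of the five has total weight $\lesssim\sqrt n$. The unmarked trees have bounded total weight.

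Fix $\eta>0$ and put $t=\eta\sqrt n$. Consider the middle pieces with fewer than $t$ nodes labelled $S$ on the path from root to hole. Complete them by fixed trees to elements of $\mathcal C'$. By Lemma 6 their total weight is $\lesssim t+1$. So the corresponding triples contribute $\lesssim(t+1)n^2$.

For each remaining bad triple, at least $t$ different $G'$-clauses $I$ contain $i$ and $j$ but not $k$. Any $G$-clause containing such an $I$ must contain $k$. So either $I$ is $r$-unmatched, or $k$ is one of the at most $2r$ positions outside $I$ and within distance $r$ of it. The number of remaining bad triples of $w$ is therefore at most

$$t^{-1}\Big(n^2N_r(w)+2rn\sum_I|I|\Big),$$

where the last sum is over all $G'$-clauses of $w$.

Multiply by $W(w)$ and sum. By (6), the second term contributes $\lesssim rn^{3/2}/\eta$. Now divide by $n^{5/2}$ and let $n\to\infty$. Then let $r\to\infty$, using (1), and finally $\eta\to0$. ∎

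**Proof of (2).** Let $\ell\ge1$. Suppose that some $G'$-constituent $I$ of $w$ differs from every $G$-constituent in more than $3\ell$ positions. Comparing with one of its single positions, we see that $|I|>3\ell$.

Take $i$ among the first $\ell$ positions of $I$ and $j$ among the last $\ell$. The smallest $G$-clause $J$ containing both is an interval, so $|I\setminus J|\le2\ell$. Hence $|J\setminus I|>\ell$. Each $k\in J\setminus I$ gives a bad triple, and so $b(w)\ge\ell^3$.

Choose $\ell=\lfloor\epsilon n/3\rfloor$ and fix $M$. By Lemma 7, the sentences with $|w|\le Mn$ which have such a constituent have total weight $o(n^{-1/2})$. The same holds with $G$ and $G'$ exchanged. By Proposition A, the upper limit of the conditional probability in (2) is then $\lesssim M^{-1/2}$. Letting $M\to\infty$ ends the proof of Theorem C. ∎

**Proof of Theorem B.** Since $\mathcal F$ is finite, we may consider one $G'\in\mathcal F$ at a time. Let $P$ and $P'$ be the two pressures. If $w\in L(G)$ and $G'\in\mathcal M_\phi(w)$, then $w\in L(G')$ and

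$$1\le\frac{\mu_\phi^{G'}(w)}{\mu_\phi^G(w)}=\frac{Z_G}{Z_{G'}}\,e^{(P-P')|w|}.$$

If $P'>P$, this is impossible for long sentences. If $P'<P$, then

$$\mu_\phi^G\big(w\in L(G'),\ |w|\ge n\big)\le\frac{Z_{G'}}{Z_G}\,e^{-(P-P')n},$$

which is negligible by Proposition A. If $P'=P$, we apply (2). ∎

# 5. PROOF OF THEOREM D

The proof uses the classical Riesz decomposition of an excessive function. Write $f=f_G$, and let $g(c)$ be the total weight of the trees with root $S$ and one hole $S$ which yield the context $c$. Put

$$\bar g(c)=\inf_{x\in L(G)}\frac{f(c[x])}{f(x)}.$$

If $w=c[z]$ and $z$ occupies $I$, then

$$\pi^G(w,I)=\frac{g(c)f(z)}{f(w)},\qquad\bar\pi(w,I)=\frac{\bar g(c)f(z)}{f(w)}.$$

Since $f(c[x])\ge g(c)f(x)$, we have $g\le\bar g$. The same argument applies to any grammar with the same $f$. This proves the first assertion.

Let $p$ be the part of $g$ which comes from trees of depth 1, and let $*$ denote convolution on the monoid of contexts. Then $g=\sum_{t\ge0}p^{*t}$.

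**Lemma 8.** *There is a function $q$ with $0\le q\le\bar g$, such that $\bar g=g*q$ and $\sum_\beta q(\beta)W(\beta)<\infty$.*

**Proof.** In a tree of $c[x]$, at most one maximal proper clause contains the interval occupied by $x$. Hence

$$f(c[x])\ge\sum_{c=ec'}p(e)f(c'[x])\ge(p*\bar g)(c)\,f(x).$$

So $q=\bar g-p*\bar g$ lies between 0 and $\bar g$. We iterate the identity $\bar g=q+p*\bar g$. Since $p^{*t}$ vanishes on contexts shorter than $t$, we obtain $\bar g=g*q$.

Fix a sentence $z_0$. We have $\bar g(c)\le f(c[z_0])/f(z_0)$, and a sentence $w$ equals $c[z_0]$ for at most $|w|$ contexts $c$. By (3) and Lemmata 1 and 2,

$$\sum_{|c|\le n}g(c)W(c)\ \sum_{|\beta|\le m}q(\beta)W(\beta)\ \lesssim\sum_{|c|\le n+m}\bar g(c)W(c)\ \lesssim\ \sqrt{n+m+|z_0|}.$$

The first factor is $\gtrsim\sqrt n$ for large $n$. Let $n\to\infty$ and then $m\to\infty$. ∎

By Lemma 8,

$$\bar\pi(w,I)=\sum_{c=c_1\beta}\frac{g(c_1)\,q(\beta)f(z)}{f(w)}.$$

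We have $q(\beta)f(z)\le f(\beta[z])$. So each term is at most $\pi^G(w,J)$, where $J$ is the interval occupied by $\beta[z]$. Different terms give different intervals $J$.

The positive part in Theorem D is therefore at most the sum of the terms with $|\beta|>r$. The double sum in the theorem is at most a constant times

$$\sum_{|c_1|\le n}g(c_1)W(c_1)\ \sum_{|\beta|>r}q(\beta)W(\beta)\ \sum_{|z|\le n}|z|f(z)W(z)\ \lesssim\ n\sum_{|\beta|>r}q(\beta)W(\beta).$$

The last series tends to 0 as $r\to\infty$, which proves Theorem D.

# 6. PROOF OF PROPOSITION E

(a) Let $G$ be $S\to aSS\mid b$, and let $G'$ be

$$S\to b\mid aSA\mid aAS,\qquad A\to aSS\mid aAA .$$

Both are unambiguous and belong to $\mathcal G$. The language $L(G')$ consists of the sentences of $L(G)$ with an even number of letters $a$.

The sentences of $G$ with $k$ letters $a$ have length $2k+1$, and their number is the Catalan number, which is asymptotic to $4^k/\sqrt{\pi k^3}$. So both pressures equal $\log2$, and $Z_{G'}<Z_G$. In the family $\{G,G'\}$, the learner chooses $G'$ exactly when $k$ is even. The conditional probability of this event tends to $1/2$.

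(b) The grammars

$$S\to ab\mid aSb\mid abS\mid aSbS\qquad\text{and}\qquad S\to ab\mid aSb\mid Sab\mid SaSb$$

both generate unambiguously the nonempty well bracketed strings. In each maximal list of consecutive bracketed blocks, the clauses are the final segments for the first grammar and the initial segments for the second.

The constituents thus differ as soon as some list has two blocks, that is, for every sentence other than $a^kb^k$. In $(ab)^k$ with $k$ even, the first half is a clause of the second grammar. It differs from every constituent of the first in at least $k-1$ positions.

(c) Take $S\to aS\mid a$ and $S\to Sa\mid a$. Apart from single positions, the constituents are the suffixes for the first grammar and the prefixes for the second. The prefix of length $\lfloor|w|/2\rfloor$ gives the bound.
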